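\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Hilb}{\mathbb{H}}
\newcommand{\rset}{\mathbb{R}}
\newcommand{\sphere}{\mathbb{S}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\tnk}{t_{n,k}}
\newcommand{\Ch}{\widehat{C}_k}
\newcommand{\wto}{\xrightarrow{w}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{A Short Proof of the Concentration Bound in\\ Principal Component Analysis for Functional Extremes}
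\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the observations are curves, the typical shapes of the largest ones can be learnt by a Principal Component Analysis (PCA) of their angles. Clémençon, Huet and Sabourin justified this method by a finite sample bound, in Hilbert--Schmidt norm, on the error of the empirical covariance operator of the $k$ most extreme angles. We give a short proof of their theorem, with the smaller bound $4\sqrt{\log(4/\delta)/k}$ at confidence level $1-\delta$. The proof quotes no concentration inequality. The fluctuation of the angles and that of the random threshold are controlled together by one exponential moment, which is bounded by convexity. We also give brief direct proofs of the two limit theorems that accompany the bound.
\end{abstract}

\tableofcontents

\section{Introduction}

A day of exceptional electricity demand or air pollution is recorded as a curve, and its shape matters as well as its size. Such days are few, so their shapes have to be described by a small number of coordinates. In the Peaks-Over-Threshold approach, the curve is a random element $X$ of a Hilbert space such as $L^2[0,1]$. Among $n$ observations one keeps the $k$ with largest norm, and one diagonalizes the empirical covariance operator $\Ch$ of their angles $\Theta=X/\|X\|$. The purpose of this article is to prove the basic statistical guarantee for this procedure by elementary means.

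In finite dimension, PCA for extremes was developed by \citet{CT19} and \citet{DS21}. The latter bound the reconstruction risk, and \citet{D25} describes the asymptotic behavior of the estimated projections; see \citet{CSW26} for a review. The functional theory is due to \citet{CHS}, whose results we number as in the arXiv version of August 2023. They characterize regular variation in a Hilbert space through projections of the angle (Theorem~3.1 therein), and show that $C_t=\E[\Theta\otimes\Theta\mid \|X\|>t]$ converges as $t\to\infty$ (Theorem~4.1). Their main result, Theorem~4.2, concerns the $1-k/n$ quantile $\tnk$ of $\|X\|$. It states that, with probability larger than $1-\delta$,
\begin{equation}\label{eq:CHS}
\|\Ch-C_{\tnk}\|_{\HS}\le B(n,k,\delta):=
\frac{1+4\sqrt{\log(2/\delta)}+\sqrt{8\log(4/\delta)}}{\sqrt k}
+\frac{8\log(2/\delta)+4\log(4/\delta)}{3k}.
\end{equation}

There are two obstacles to such a bound. The $k$ selected angles are dependent, since the threshold is an order statistic, and the space has infinite dimension. \citet{CHS} deal with them separately, by inserting a pseudo-empirical operator with the deterministic threshold $\tnk$. Its distance to $C_{\tnk}$ is controlled by a martingale inequality of Bernstein type \citep[Theorem~3.8]{M98}, which calls for estimates of the increments, of the conditional variances and of the expected error. Its distance to $\Ch$ is controlled by the classical Bernstein inequality. The two tail bounds are then inverted and combined. This is the only published proof that we know of. Its first half could be replaced with a reference to Bernstein's inequality in Hilbert spaces \citep{PS86,P94}, but this moves the work into the reference and leaves the other steps in place.

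Our contribution has two parts. $(i)$ We prove \eqref{eq:CHS}, with the smaller right-hand side $4\sqrt{\log(4/\delta)/k}$, from convexity and Markov's inequality alone. We center each observation at the target $C_{\tnk}$. If $N$ is the number of exceedances of $\tnk$ and $S$ is the suitably scaled sum of the corresponding centered terms, the error is at most $\sqrt2\,(\|S\|+|N-k|)/k$. The point is to keep these two terms together: the expectation of the product
\[
e^{sN}\cosh(s\|S\|)
\]
can be bounded one observation at a time, like the Laplace transform of a binomial variable. No estimate of a variance or of an expected norm is needed, and there is a single, Gaussian, tail to invert. The complete argument consists of Lemma~\ref{lem:cosh} and the proof of Theorem~\ref{thm:main}, and can be read independently of the rest. $(ii)$ So that consistency can be deduced here as well, we reprove the two limit theorems in a few lines each, without tightness criteria or Skorokhod's representation.

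Several ingredients are borrowed. Comparing the $k$ largest observations with the $N$ exceedances is a standard device, used in Proposition~4.2 of \citet{CHS}. Working with the hyperbolic cosine of a Hilbert norm is an idea of \citet{PS86} and \citet{P94}. Lemma~\ref{lem:cosh} is known too: in the plane it is a special case of Lemma~6 in \citet{JS26}, whose proof also uses an affine majorant. For the hyperbolic cosine, the power series makes this majorant immediate. What we add is the joint treatment of the sum and the count. The arguments in part $(ii)$ adapt familiar ones and are credited where they appear.

Section~\ref{sec:background} sets the notation and contains the convexity lemma. Section~\ref{sec:RV} deals with regular variation, and Section~\ref{sec:PCA} with the covariance operators. A perturbation lemma, used only for the corollaries on eigenspaces, is proved in the Appendix.

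\section{Background and Preliminaries}\label{sec:background}

Throughout, $\Hilb$ is a real separable Hilbert space with unit sphere $\sphere$, and $X$ is a random element of $\Hilb$. We set $R=\|X\|$ and $\Theta=X/R$, with $\Theta$ equal to some fixed unit vector when $X=0$. Expectations of vectors are Bochner integrals, and $\wto$ denotes weak convergence.

\subsection{Regular Variation in Polar Coordinates}

When $\PP(R>t)>0$, let $P_{\Theta,t}$ be the law of $\Theta$ given $R>t$, and let $\Theta_t$ have this law. Regular variation is understood in the sense of \citet{HL06}. We use it only through the following description, which the reader may take as a definition.

\begin{proposition}[{\citealp[Proposition~3.1]{SZM17}}]\label{prop:polar}
The element $X$ is regularly varying with index $\alpha>0$ if and only if, as $t\to\infty$,
\begin{enumerate}
\item[(i)] $\PP(R>ct)/\PP(R>t)\to c^{-\alpha}$ for all $c>0$, that is, $R$ is regularly varying with index $\alpha$;
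\item[(ii)] $P_{\Theta,t}\wto P_{\Theta,\infty}$ for some probability measure $P_{\Theta,\infty}$ on $\sphere$, called the limit angular measure.
\end{enumerate}
\end{proposition}

\subsection{Bounded Random Elements in Hilbert Spaces}

The next lemma says that a centered step of length at most one increases the hyperbolic cosine of the norm no more, on average, than a random sign does on the real line.

\begin{lemma}\label{lem:cosh}
Let $Y$ be a random element of a real separable Hilbert space, with $\|Y\|\le1$ and $\E Y=0$. For every vector $x$ and every $s\in\rset$,
\[
\E\cosh(s\|x+Y\|)\le\cosh(s)\cosh(s\|x\|).
\]
\end{lemma}
\begin{proof}
Write $x=rh$ with $r=\|x\|$ and $\|h\|=1$. The variable $U=\langle h,Y\rangle\in[-1,1]$ is centered, and
\[
\|x+Y\|^2\le r^2+2rU+1=\frac{1+U}{2}\,(r+1)^2+\frac{1-U}{2}\,(r-1)^2 .
\]
The function $v\mapsto\cosh(s\sqrt v)=\sum_{j\ge0}s^{2j}v^j/(2j)!$ is nondecreasing and convex on $[0,\infty)$. Applying it and taking expectations gives
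\[
\E\cosh(s\|x+Y\|)\le\tfrac12\cosh(s(r+1))+\tfrac12\cosh(s(r-1))=\cosh(s)\cosh(sr).\qedhere
\]
\end{proof}

\subsection{Covariance Operators and their Eigenspaces}

The Hilbert--Schmidt operators on $\Hilb$ form a real separable Hilbert space $\HS(\Hilb)$. It contains the operators $f\otimes f:h\mapsto\langle f,h\rangle f$, and $\langle f\otimes f,g\otimes g\rangle_{\HS}=\langle f,g\rangle^2$. In particular,
\begin{equation}\label{eq:diam}
\|\theta\otimes\theta-\theta'\otimes\theta'\|_{\HS}^2=2-2\langle\theta,\theta'\rangle^2\le2,\qquad\theta,\theta'\in\sphere .
\end{equation}

Finite-dimensional subspaces are compared through $\rho(V,W)=\|\Pi_V-\Pi_W\|_{\HS}$, where $\Pi_V$ is the orthogonal projection onto $V$. For a nonnegative self-adjoint $A\in\HS(\Hilb)$ with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, let $V^p(A)$ be the span of $p$ leading orthonormal eigenvectors, and put $\gamma^p(A)=(\lambda_p-\lambda_{p+1})/2$. The following form of the Davis--Kahan theorem is derived for matrices by \citet[Lemma~4.2 and Corollary~4.1]{VL13}. The Appendix carries out their argument in $\Hilb$.

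\begin{lemma}\label{lem:DK}
If $A,A'\in\HS(\Hilb)$ are nonnegative and self-adjoint, then
\[
\gamma^p(A)\,\rho\big(V^p(A),V^p(A')\big)\le\|A-A'\|_{\HS}.
\]
\end{lemma}

\section{Regular Variation in Hilbert Spaces}\label{sec:RV}

Fix an orthonormal basis of $\Hilb$, and let $\Pi_d$ be the orthogonal projection onto the span of its first $d$ vectors. Since an angle has norm one, its first $d$ coordinates determine the length of the remainder. \citet{CHS} use this fact through a criterion of \citet{T17} and a tightness theorem. It can also be used directly, by the usual approximation with Lipschitz test functions.

\begin{theorem}[{\citealp[Theorem~3.1]{CHS}}]\label{thm:RV}
Let $\Theta_\infty$ be a random element of $\sphere$ with law $P_{\Theta,\infty}$. The following are equivalent, limits being taken as $t\to\infty$.
\begin{enumerate}
\item $X$ is regularly varying with index $\alpha$ and limit angular measure $P_{\Theta,\infty}$.
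\item $R$ is regularly varying with index $\alpha$, and $\langle\Theta_t,h\rangle\wto\langle\Theta_\infty,h\rangle$ for all $h\in\Hilb$.
\item $R$ is regularly varying with index $\alpha$, and $\Pi_d\Theta_t\wto\Pi_d\Theta_\infty$ for all $d$.
\end{enumerate}
\end{theorem}
\begin{proof}
Proposition~\ref{prop:polar} gives $1\Rightarrow2$, and the Cramér--Wold device gives $2\Rightarrow3$. Assume 3, and let $f:\Hilb\to\rset$ be bounded and $1$-Lipschitz. For $t\le\infty$,
\[
|\E f(\Theta_t)-\E f(\Pi_d\Theta_t)|\le\E\|\Theta_t-\Pi_d\Theta_t\|=\E\sqrt{1-\|\Pi_d\Theta_t\|^2}=:r_d(t).
\]
By assumption, $\E f(\Pi_d\Theta_t)\to\E f(\Pi_d\Theta_\infty)$ and $r_d(t)\to r_d(\infty)$. Hence
\[
\limsup_{t\to\infty}|\E f(\Theta_t)-\E f(\Theta_\infty)|\le2r_d(\infty),
\]
and $r_d(\infty)\to0$ as $d\to\infty$ by dominated convergence. Thus $\Theta_t\wto\Theta_\infty$ by the portmanteau theorem, and Proposition~\ref{prop:polar} gives 1.
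\end{proof}

\section{Principal Component Analysis of Extreme Angles}\label{sec:PCA}

We now study the operators
\[
C_t=\E[\Theta_t\otimes\Theta_t]=\E[\Theta\otimes\Theta\mid R>t]
\]
and, when $X$ is regularly varying, $C_\infty=\E[\Theta_\infty\otimes\Theta_\infty]$. We abbreviate $V^p_t=V^p(C_t)$ and $\gamma^p_t=\gamma^p(C_t)$ for $t\le\infty$. Section~\ref{sec:bias} treats the bias due to a finite threshold, and Section~\ref{sec:stat} the estimation error.

\subsection{The Covariance Operator above a Finite Threshold}\label{sec:bias}

The squared distance between two covariance operators is a combination of scalar integrals. This is the identity behind the maximum mean discrepancy \citep{G12}, here for the kernel $\langle\theta,\theta'\rangle^2$.

\begin{theorem}[{\citealp[Theorem~4.1]{CHS}}]\label{thm:bias}
If $X$ is regularly varying, then $\|C_t-C_\infty\|_{\HS}\to0$ as $t\to\infty$.
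\end{theorem}
\begin{proof}
For $t,u\le\infty$ we have $\langle C_t,C_u\rangle_{\HS}=\iint\langle\theta,\theta'\rangle^2\,P_{\Theta,t}(\mathrm d\theta)\,P_{\Theta,u}(\mathrm d\theta')$, and the integrand is bounded and continuous on $\sphere^2$. On separable metric spaces, products of weakly convergent probability measures converge weakly to the product of the limits \citep[Theorem~2.8]{B99}. So $\|C_t\|_{\HS}^2$ and $\langle C_t,C_\infty\rangle_{\HS}$ both tend to $\|C_\infty\|_{\HS}^2$. Expanding $\|C_t-C_\infty\|^2_{\HS}$ gives the result.
\end{proof}

Lemma~\ref{lem:DK}, with $A=C_\infty$ and $A'=C_t$, transfers this convergence to the eigenspaces.

\begin{corollary}
If $X$ is regularly varying and $\gamma^p_\infty>0$, then $\rho(V^p_t,V^p_\infty)\to0$ as $t\to\infty$.
\end{corollary}

\subsection{Empirical Estimation: Concentration from One Exponential Moment}\label{sec:stat}

Let $X_1,\dots,X_n$ be independent copies of $X$, with radii $R_i$ and angles $\Theta_i$. Indices in parentheses refer to the ranking $R_{(1)}\ge\dots\ge R_{(n)}$, with ties broken by any rule. For $1\le k\le n$, set
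\[
\Ch=\frac1k\sum_{i=1}^k\Theta_{(i)}\otimes\Theta_{(i)},\qquad \tnk=\inf\{t\ge0:\PP(R>t)\le k/n\}.
\]
As in \citet{CHS}, the quantile is taken to be exact:
\begin{equation}\label{eq:quantile}
\PP(R>\tnk)=k/n .
\end{equation}
This holds whenever $R$ has no atoms. It is implicit in their statement, and their proof uses it when it takes the number of exceedances to be binomial with parameters $(n,k/n)$. Remark~\ref{rem:atoms} shows that \eqref{eq:CHS} can fail without it, and covers the general case. Regular variation plays no role in the next result.

\begin{theorem}[Concentration of the empirical covariance operator]\label{thm:main}
Assume \eqref{eq:quantile} and let $\delta\in(0,1)$. With probability larger than $1-\delta$,
\[
\|\Ch-C_{\tnk}\|_{\HS}\le4\sqrt{\frac{\log(4/\delta)}{k}} .
\]
The right-hand side is less than $B(n,k,\delta)/\sqrt2$, so that \eqref{eq:CHS} holds.
\end{theorem}

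\begin{proof}
Put
\[
Y_i=\frac{\Theta_i\otimes\Theta_i-C_{\tnk}}{\sqrt2},\qquad I_i=\ind\{R_i>\tnk\},\qquad N=\sum_{i=1}^nI_i,\qquad S=\sum_{i=1}^nI_iY_i .
\]
Then $\E[Y_i\mid I_i=1]=0$. Also $\|Y_i\|_{\HS}\le1$ by \eqref{eq:diam}, since $C_{\tnk}$ is an average of operators $\theta'\otimes\theta'$. The exceedances are the first $N$ observations in the ranking, so $S=\sum_{i\le N}Y_{(i)}$, and
\begin{equation}\label{eq:D}
D:=\frac{k}{\sqrt2}\,\|\Ch-C_{\tnk}\|_{\HS}=\Big\|\sum_{i\le k}Y_{(i)}\Big\|_{\HS}\le\|S\|_{\HS}+|N-k| .
\end{equation}

Let $|s|\le1/2$ and $x\in\HS(\Hilb)$. Lemma~\ref{lem:cosh}, applied conditionally on $I_i=1$, gives
\[
\E\big[e^{sI_i}\cosh(s\|x+I_iY_i\|_{\HS})\big]\le\Big(1-\frac kn+\frac kn\,e^s\cosh s\Big)\cosh(s\|x\|_{\HS}).
\]
Since $e^z\le1+z+z^2$ for $|z|\le1$, we have $e^s\cosh s=(1+e^{2s})/2\le1+s+2s^2$. The factor in parentheses is therefore at most $e^{k(s+2s^2)/n}$. Integrating out $X_n,\dots,X_1$ in turn, with $x=\sum_{j<i}I_jY_j$ at step $i$, we obtain
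\begin{equation}\label{eq:mgf}
\E\big[e^{s(N-k)}\cosh(s\|S\|_{\HS})\big]\le e^{2ks^2}.
\end{equation}
For $0\le s\le1/2$, we combine \eqref{eq:D} with \eqref{eq:mgf} at $s$ and at $-s$:
\[
\E e^{sD}\le\E\Big[\big(e^{s(N-k)}+e^{-s(N-k)}\big)\cdot2\cosh(s\|S\|_{\HS})\Big]\le4e^{2ks^2}.
\]

Let $\varepsilon=\sqrt{8\log(4/\delta)/k}$. If $\varepsilon\ge1$, then $D\le k\le k\varepsilon$ always. Otherwise we take $s=\varepsilon/4$ in Markov's inequality, which is strict because $e^{sD}>0$:
\[
\PP(D>k\varepsilon)<4e^{2ks^2-sk\varepsilon}=4e^{-k\varepsilon^2/8}=\delta .
\]
The inequality $D\le k\varepsilon$ is the announced bound. Finally, $2\log(2/\delta)\ge\log(4/\delta)$, so the first numerator in \eqref{eq:CHS} exceeds $2\sqrt{8\log(4/\delta)}=4\sqrt2\sqrt{\log(4/\delta)}$.
\end{proof}

\begin{remark}[Why one moment suffices]
The factor $1-\frac kn+\frac kne^s\cosh s=1-\frac k{2n}+\frac k{2n}e^{2s}$ is the Laplace transform of twice a Bernoulli variable with parameter $k/(2n)$. Indeed, an exceedance adds $1$ to the count and, in the sense of Lemma~\ref{lem:cosh}, at worst a random sign to the sum. Its total contribution is thus $0$ or $2$, with equal probabilities.
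\end{remark}

\begin{remark}[Atoms of the radius]\label{rem:atoms}
Drop \eqref{eq:quantile}, and suppose only that $m:=n\PP(R>\tnk)$ is positive. Then $m\le k$, and \eqref{eq:D} gives $D-(k-m)\le\|S\|_{\HS}+|N-m|$. Moreover \eqref{eq:mgf} holds with $m$ in place of $k$, and $e^{2ms^2}\le e^{2ks^2}$. The end of the proof, applied to $D-(k-m)$, shows that with probability larger than $1-\delta$,
\begin{equation}\label{eq:atoms}
\|\Ch-C_{\tnk}\|_{\HS}\le4\sqrt{\frac{\log(4/\delta)}{k}}+\sqrt2\,\Big(1-\frac mk\Big).
\end{equation}
The last term cannot be omitted, here or in \eqref{eq:CHS}. Take orthonormal vectors $e_1,e_2$. Let $X=e_1$ with probability $1-k/(2n)$, and otherwise let $X=Ze_2$, with $Z$ a Pareto variable on $(1,\infty)$. For $k<n$ we have $\tnk=1$ and $m=k/2$. The error equals $\sqrt2\,(1-N/k)_+$, which tends to $1/\sqrt2$ in probability as $k\to\infty$.
\end{remark}

We end with the consequences for PCA, which correspond to Corollaries~4.2 and~4.3 of \citet{CHS}.

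\begin{corollary}[Consistency]\label{cor:cons}
If $X$ is regularly varying, $k\to\infty$ and $k/n\to0$, then $\|\Ch-C_\infty\|_{\HS}\to0$ in probability.
\end{corollary}
\begin{proof}
As $R$ is unbounded, $m>0$ and $\tnk\to\infty$. For $0<c<1$, the definition of $\tnk$ gives
\[
1\ge\frac mk\ge\frac{\PP(R>\tnk)}{\PP(R>c\,\tnk)}\longrightarrow c^\alpha .
\]
Hence $m/k\to1$, and the claim follows from \eqref{eq:atoms} and Theorem~\ref{thm:bias}.
\end{proof}

\begin{corollary}[Empirical eigenspaces]
Write $\widehat V^p_k=V^p(\Ch)$. If \eqref{eq:quantile} holds and $\gamma^p_{\tnk}>0$, then with probability larger than $1-\delta$,
\[
\rho(\widehat V^p_k,V^p_{\tnk})\le\frac{4}{\gamma^p_{\tnk}}\sqrt{\frac{\log(4/\delta)}{k}} .
\]
In the setting of Corollary~\ref{cor:cons}, if $\gamma^p_\infty>0$, then $\rho(\widehat V^p_k,V^p_\infty)\to0$ in probability.
\end{corollary}
\begin{proof}
Apply Lemma~\ref{lem:DK} with $A'=\Ch$. Take $A=C_{\tnk}$ and use Theorem~\ref{thm:main} for the first claim. Take $A=C_\infty$ and use Corollary~\ref{cor:cons} for the second.
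\end{proof}

\begin{thebibliography}{99}

\bibitem[Billingsley(1999)]{B99}
Billingsley, P. (1999). \emph{Convergence of Probability Measures}, 2nd edition. Wiley.

\bibitem[Cl\'emen\c{c}on et~al.(2024)]{CHS}
Cl\'emen\c{c}on, S., Huet, N., and Sabourin, A. (2024). Regular variation in Hilbert spaces and principal component analysis for functional extremes. \emph{Stochastic Processes and their Applications}, 174. arXiv:2308.01023.

\bibitem[Cooley et~al.(2026)]{CSW26}
Cooley, D., Sabourin, A., and Wixson, T. (2026). Principal component analysis for multivariate extremes. arXiv:2606.07213.

\bibitem[Cooley and Thibaud(2019)]{CT19}
Cooley, D. and Thibaud, E. (2019). Decompositions of dependence for high-dimensional extremes. \emph{Biometrika}, 106(3):587--604.

\bibitem[Drees(2025)]{D25}
Drees, H. (2025). Asymptotic behavior of principal component projections for multivariate extremes. arXiv:2503.22296.

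\bibitem[Drees and Sabourin(2021)]{DS21}
Drees, H. and Sabourin, A. (2021). Principal component analysis for multivariate extremes. \emph{Electronic Journal of Statistics}, 15(1):908--943.

\bibitem[Gretton et~al.(2012)]{G12}
Gretton, A., Borgwardt, K.~M., Rasch, M.~J., Sch\"olkopf, B., and Smola, A. (2012). A kernel two-sample test. \emph{Journal of Machine Learning Research}, 13:723--773.

\bibitem[Hult and Lindskog(2006)]{HL06}
Hult, H. and Lindskog, F. (2006). Regular variation for measures on metric spaces. \emph{Publications de l'Institut Math\'ematique}, 80(94):121--140.

\bibitem[Ju\v{s}kevi\v{c}ius and \v{S}ileikis(2026)]{JS26}
Ju\v{s}kevi\v{c}ius, T. and \v{S}ileikis, M. (2026). Concentration inequalities for vector-valued martingales. arXiv:2610.31449.

\bibitem[McDiarmid(1998)]{M98}
McDiarmid, C. (1998). Concentration. In \emph{Probabilistic Methods for Algorithmic Discrete Mathematics}, pages 195--248. Springer.

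\bibitem[Pinelis(1994)]{P94}
Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. \emph{Annals of Probability}, 22(4):1679--1706.

\bibitem[Pinelis and Sakhanenko(1986)]{PS86}
Pinelis, I. and Sakhanenko, A. (1986). Remarks on inequalities for large deviation probabilities. \emph{Theory of Probability and its Applications}, 30(1):143--148.

\bibitem[Segers et~al.(2017)]{SZM17}
Segers, J., Zhao, Y., and Meinguet, T. (2017). Polar decomposition of regularly varying time series in star-shaped metric spaces. \emph{Extremes}, 20(3):539--566.

\bibitem[Tsukuda(2017)]{T17}
Tsukuda, K. (2017). A change detection procedure for an ergodic diffusion process. \emph{Annals of the Institute of Statistical Mathematics}, 69(4):833--864.

\bibitem[Vu and Lei(2013)]{VL13}
Vu, V.~Q. and Lei, J. (2013). Minimax sparse principal subspace estimation in high dimensions. \emph{Annals of Statistics}, 41(6):2905--2947.

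\end{thebibliography}

\appendix
\section{Proofs for Section~\ref{sec:background}}

\subsection*{Proof of Lemma~\ref{lem:DK}}

Write $V=V^p(A)$, $V'=V^p(A')$ and $\Delta=\Pi_V-\Pi_{V'}$. Choose an orthonormal basis $(\varphi_j)$ of eigenvectors of $A$ whose first $p$ elements span $V$. The corresponding eigenvalues $\mu_j$ are at least $\lambda_p$ for $j\le p$, and at most $\lambda_{p+1}$ for $j>p$.

The numbers $d_j=\langle\Delta\varphi_j,\varphi_j\rangle$ are nonnegative for $j\le p$ and nonpositive for $j>p$, and they sum to $\operatorname{tr}\Delta=0$. Moreover $\|\Delta\|_{\HS}^2=2p-2\operatorname{tr}(\Pi_V\Pi_{V'})=2\sum_{j\le p}d_j$. Therefore
\[
\langle A,\Delta\rangle_{\HS}=\sum_j\mu_jd_j\ge(\lambda_p-\lambda_{p+1})\sum_{j\le p}d_j=\gamma^p(A)\,\|\Delta\|_{\HS}^2 .
\]
Exchanging the roles of $A$ and $A'$ gives $\langle A',-\Delta\rangle_{\HS}\ge0$. Adding the two inequalities, we get
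\[
\gamma^p(A)\,\|\Delta\|_{\HS}^2\le\langle A-A',\Delta\rangle_{\HS}\le\|A-A'\|_{\HS}\,\|\Delta\|_{\HS},
\]
which proves the lemma. \qed

\end{document}
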